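# Momentum Schrödinger Bridge Matching Can Need $N^5$ Iterations for $N$ Snapshots in a Fixed Time Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum Multi-Marginal Schrödinger Bridge Matching (3MSBM) infers smooth trajectories from unpaired snapshots by alternating a bridge step with a regression step. We study how many alternations it needs when $N+1$ equally spaced snapshots fill a fixed time window, the noise level is fixed, and both steps are exact. We show that the iteration almost conserves circulation. In dimension $d\ge2$, for snapshots of any finite-entropy process satisfying a positivity condition, some initial coupling of bounded cost therefore stays far from the solution for $\Omega(N^5)$ iterations. For centered Gaussian marginals and Gaussian initial couplings of bounded cost, we determine the worst-case order of the iteration count: it is $N^5$ for $d\ge2$ and $N^3$ for $d=1$. From the algorithm's default independent coupling, identical isotropic Gaussian marginals already require $\Omega(N^3)$ iterations. Finally, if each bridge sees only the next $K$ pinned points, keeping the objective bounded requires $K=\Omega(\log N)$.

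## 1 Introduction

Reconstructing motion from population snapshots is a basic task in the sciences. The momentum multi-marginal Schrödinger bridge (mmSB) [1] selects, among all processes with the observed position marginals, the one closest in entropy to kinetic Brownian motion. Theodoropoulos, Saravanos, Theodorou and Liu [2] compute it with 3MSBM, a phase-space version of Iterative Markovian Fitting (IMF) [3, 4]. They state convergence without a rate. They also report that the time per epoch hardly changes with the number of marginals, and suggest conditioning each bridge on only a few upcoming points.

However, scalability also depends on the number of iterations. The convergence rates for IMF in Table 1 concern two marginals and first-order dynamics. With momentum, the unobserved velocity ties all segments together, so those results do not describe the dependence on $N$.

**Table 1.** Convergence results for exact matching iterations.

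| Work | Setting | Conclusion |
|---|---|---|
| [3, 4] | two marginals | convergence |
| [5] | two (weakly) log-concave marginals, long horizon | geometric rate |
| [6] | two marginals, finite state space | geometric rate |
| [2] | momentum, many marginals | convergence |
| **This work** | momentum, fixed window | lower bounds in $N$, tight for Gaussian starts of bounded cost |

In this work, we show that exact 3MSBM can change the covariance of consecutive snapshots only very slowly. For equally spaced snapshots, with the window and the noise fixed, we obtain the following.

- A dimension-free speed limit holds for all marginals and all starts of finite cost (Theorem 3.1).
- For $d\ge2$, a bounded-cost start with the wrong circulation needs $\Omega(N^5)$ iterations. Such starts exist for a broad class of data (Theorem 3.2).
- For centered Gaussian starts of bounded cost, the exponent $5$ is sharp. In one dimension the sharp exponent is $3$ (Theorem 3.3).
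- The default start needs $\Omega(N^3)$ iterations on identical isotropic Gaussians (Theorem 3.4).
- With a fixed look-ahead, the objective repeatedly reaches order $N$, even when its optimum is $O(1)$ (Theorem 3.5).

## 2 Preliminaries

### 2.1 Momentum Multi-Marginal Schrödinger Bridge

Paths are $m_t=(x_t,v_t)\in\mathbb R^{2d}$, $t\in[0,1]$, with $dx_t=v_t\,dt$. After dividing $x$ by the noise level, the reference dynamics are $dv_t=dW_t$. Put $h=1/N$, $t_n=nh$, $X_n=x_{t_n}$ and $X=(X_0,\dots,X_N)$.

Let $Q$ be the path law under which $X_0$, $X_N$ and $W$ are independent and $X_0,X_N\sim\mathcal N(0,I)$. This is kinetic Brownian motion started from Lebesgue measure and reweighted at its two end positions. The weights do not change the bridges $Q(\cdot\mid X)$, and they shift the objective by a constant.

Write $J(P)=\mathrm{KL}(P|Q)$. For a coupling $\pi$ of the marginals $q_0,\dots,q_N$, let
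$$R_\pi=\int Q(\cdot\mid X)\,d\pi(X),\qquad J(\pi)=J(R_\pi).$$
We call $J(\pi)$ the *cost* of $\pi$. If some coupling has finite cost, there is a unique minimizer $\pi^\star$, and the mmSB is $P^\star=R_{\pi^\star}$. Fernique's theorem and the entropy inequality give
$$\mathbb E_P\sup_t|m_t|^2\le C_d\,(1+J(P)).\tag{1}$$

### 2.2 Bridge Matching for Momentum Systems

Suppose $dv_t=a_t\,dt+dW_t$ under $R$, with $\mathbb E\int|a_t|\,dt<\infty$. The *Markovian projection* of $R$ is a weak solution of $dv_t=\mathbb E_R[a_t\mid m_t]\,dt+dW_t$ with the same law of $m_t$ at every $t$. It exists by [7]. Exact 3MSBM is the iteration
$$R^k=R_{\pi^k},\qquad P^k=\text{Markovian projection of }R^k,\qquad \pi^{k+1}=\mathrm{Law}_{P^k}(X).$$
This is Algorithm 1 of [2] with exact regression and with its velocity sweeps run to equilibrium.

When $J(\pi^0)<\infty$, Girsanov's theorem and the chain rule give the usual Pythagorean identities [2, 3]:
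$$J(R^k)=J(P^k)+\mathrm{KL}(R^k|P^k),\qquad J(P^k)=J(R^{k+1})+\mathrm{KL}(P^k|R^{k+1}).\tag{2}$$

## 3 Iteration Complexity of 3MSBM

### 3.1 A Speed Limit

Our analysis rests on an identity for one segment. For $t\in[t_n,t_{n+1}]$ let $y_t=x_t-(t-t_n)v_t$. Integration by parts gives
$$X_n=y_t+\int_{t_n}^t(s-t_n)\,dv_s,\qquad X_{n+1}=X_n+hv_{t_n}+\int_{t_n}^{t_{n+1}}(t_{n+1}-t)\,dv_t .$$
Therefore
$$X_nX_{n+1}^\top=X_n(X_n+hv_{t_n})^\top+\int_{t_n}^{t_{n+1}}(t_{n+1}-t)\,y_t\,dv_t^\top+Z_n,$$
where $Z_n$ is the iterated Itô integral
$$Z_n=\iint_{t_n<s<t<t_{n+1}}(s-t_n)(t_{n+1}-t)\,dv_s\,dv_t^\top .$$
Since $y_t$ is a function of $m_t$, the Markovian projection preserves the means of the first two terms. So $C_n^k=\mathbb E_{\pi^k}X_nX_{n+1}^\top$ satisfies
$$C_n^{k+1}-C_n^k=\mathbb E_{P^k}Z_n-\mathbb E_{R^k}Z_n.\tag{3}$$
Under $Q$, the remainder $Z_n$ has size only $h^3$.

**Theorem 3.1 (Speed limit).** *For any dimension and any marginals, if $J(\pi^0)\le D$ with $D\ge1$, then for all $k$,*
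$$\Big(\sum_{n<N}|C_n^k-C_n^0|^2\Big)^{1/2}\le\frac{22\,D\sqrt k}{N^3}.$$

Define the discrete circulation (for $d\ge2$) and the discrete kinetic energy by
$$\mathcal A=\sum_{n<N}\big(X_n^1X_{n+1}^2-X_n^2X_{n+1}^1\big),\qquad \mathcal E=N\sum_{n<N}|X_{n+1}-X_n|^2,$$
where superscripts in $\mathcal A$ denote coordinates. The marginals never change, so Cauchy–Schwarz gives
$$|\mathbb E_{\pi^k}\mathcal A-\mathbb E_{\pi^0}\mathcal A|\le32D\sqrt{k/N^5},\qquad |\mathbb E_{\pi^k}\mathcal E-\mathbb E_{\pi^0}\mathcal E|\le44D\sqrt{dk/N^3}.\tag{4}$$

### 3.2 The $N^5$ Barrier and Its Sharpness

**Theorem 3.2 (Lower bound).** *Let $d\ge2$, let $S$ be a path law with $J(S)<\infty$, and let $q_n$ be the law of $x_{t_n}$ under $S$.*

*(i) For $D\ge1$ and $\delta>0$ there is $c=c(S,D,\delta)>0$ with the following property. If $J(\pi^0)\le D$ and $|\mathbb E_{\pi^0}\mathcal A-\mathbb E_{\pi^\star}\mathcal A|\ge\delta$, then*
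$$\mathrm{TV}(\pi^k,\pi^\star)\ge c\qquad\text{for all }k\le cN^5 .$$

*(ii) Suppose $dS/dQ$ is bounded below by a positive constant on $\{\sup_t|m_t|\le1\}$. Then, for some fixed $D$ and $\delta$, such a start exists for all large $N$.*

The conditions hold, for example, for kinetic Langevin dynamics with linear friction, a $C^1$ force of linear growth and a nondegenerate Gaussian initial law. Thus slow convergence does not require irregular or multimodal data.

**Theorem 3.3 (Sharp exponent).** *Let $p=5$ if $d\ge2$ and $p=3$ if $d=1$.*

*(i) If $\pi^0$ is a centered Gaussian coupling with $J(\pi^0)\le D$, then for some $c=c(d,D)>0$,*
$$\mathrm{KL}(\pi^k|\pi^\star)\le(1-cN^{-p})^k\,\mathrm{KL}(\pi^0|\pi^\star).$$

*(ii) Let every $q_n$ be $\mathcal N(0,I)$. There are $D,c>0$ such that, for all large $N$, some Gaussian start with $J(\pi^0)\le D$ has $\mathrm{TV}(\pi^k,\pi^\star)\ge c$ for all $k\le cN^p$.*

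Fix a large cost bound and a small KL accuracy. By Pinsker's inequality, the worst-case iteration count over centered Gaussian starts is then $\Theta(N^p)$.

### 3.3 The Default Initialization

Algorithm 1 of [2] starts from the independent coupling. Its cost grows with $N$, so a different argument is needed.

**Theorem 3.4 (Independent start).** *Let every $q_n$ be $\mathcal N(0,s^2I)$ and let $\pi^0=\bigotimes_n q_n$. There are $c,C>0$, depending on $s$ and $d$, such that for all large $N$, all $k\le cN^3$, all $n$ and every coordinate $i$,*
$$\mathrm{Corr}_{\pi^k}(X_n^i,X_{n+1}^i)\le0.02,\qquad \mathrm{KL}(\pi^k|\pi^\star)\ge cN^4 .$$
*Under $\pi^\star$ the same correlation is at least $1-C/N^2$.*

The first regression produces an oscillator that turns by about a quarter period between snapshots. Each later iteration reproduces its phase increments up to $O(N^{-3})$.

### 3.4 The Number of Pinned Points

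Section 4.5 of [2] proposes using fewer pinned points. In the *$K$-truncated iteration*, the acceleration on segment $n$ is that of kinetic Brownian motion conditioned on $X_{n+1},\dots,X_{\min(n+K,N)}$. The initial velocity may follow any rule that is independent of the driving noise and has $\mathbb E|v_0|^2\le MN^2$. The regression step is unchanged. Put $\rho=2-\sqrt3$.

**Theorem 3.5 (Truncation).** *Let $1\le K\le N/3$. For all marginals with finite second moments, every start, and all $i\ge0$ and $k\ge1$, the $K$-truncated iterates satisfy*
$$1+\max_{i\le j\le i+k}J(P^j)\ \ge\ c\,\min\{\rho^{2K}k/N,\ \rho^{4K}N\},$$
*where $c=c(d,M)>0$.*

For snapshots of a fixed finite-entropy process, $J(P^\star)=O(1)$. Keeping the truncated iterates within a constant of this value requires
$$K\ge\frac{\log N}{4\log(2+\sqrt3)}-O(1),$$
even when the iteration starts at $\pi^\star$.

## 4 Conclusion and Limitations

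Denser observation slows 3MSBM down, because the iteration almost conserves circulation and kinetic energy. The obstruction is present with perfect regression.

Our upper bound covers only centered Gaussian starts of bounded cost. From the independent start we prove $\Omega(N^3)$, and we do not know whether $N^5$ occurs there. The results assume equal spacing, a fixed window and fixed noise. Their force is asymptotic, so they do not conflict with the small-$N$ experiments of [2].

## A Summary of Notation

For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For operators, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. Constants $c,C$ never depend on $N$, $k$ or $K$.

Let $\phi_n$ be the hat function of height one at an interior knot $t_n$. We write
$$\eta_n=\frac{X_{n+1}-2X_n+X_{n-1}}h=\int\phi_n\,dv .$$
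When $dv=dW$, the vector $(\eta_n)$ has covariance at most $hI$.

## B Proofs

### B.1 Proof of Theorem 3.1

We use a standard Gaussian estimate.

**Lemma B.1.** *Let $\xi$ be standard Gaussian noise with law $\gamma$, and let $H=\mathrm{KL}(\mu|\gamma)$. Let $f$ be the sum of $\langle b,\xi\rangle$ and the $\gamma$-centered quadratic form $\frac12\langle\xi,\Lambda\xi\rangle$, with $\Lambda$ symmetric and Hilbert–Schmidt. Then*
$$|\mathbb E_\mu f|\le2\sqrt{(|b|^2+\|\Lambda\|_{\rm HS}^2)H}+4\|\Lambda\|_{\rm op}H .$$
*For $\Lambda\succeq0$ of finite trace, $\mathbb E_\mu\langle\xi,\Lambda\xi\rangle\le2\operatorname{tr}\Lambda+4\|\Lambda\|_{\rm op}H$.*

*Proof.* Diagonalizing gives $\log\mathbb E_\gamma e^{\lambda f}\le\lambda^2(|b|^2+\|\Lambda\|_{\rm HS}^2)$ when $|\lambda|\,\|\Lambda\|_{\rm op}\le\frac12$. In the second case it gives $\log\mathbb E_\gamma e^{\lambda\langle\xi,\Lambda\xi\rangle}\le2\lambda\operatorname{tr}\Lambda$ when $0\le\lambda\|\Lambda\|_{\rm op}\le\frac14$. Apply $\mathbb E_\mu g\le H+\log\mathbb E_\gamma e^g$ and optimize over $\lambda$. ∎

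For matrices $B_n$, let $Y=\sum_n\langle B_n,Z_n\rangle$. Under $Q$ this is a centered quadratic form in $\xi=\dot W$. Its operator $\Lambda$ is block diagonal over the segments, and the $n$th block has Hilbert–Schmidt norm at most $h^3|B_n|$. Hence every path law $P$ of finite cost satisfies
$$|\mathbb E_PY|\le2h^3\Big(J(P)\sum_n|B_n|^2\Big)^{1/2}+4h^3J(P)\max_n|B_n|.\tag{5}$$

Now take $\sum_n|B_n|^2=1$ and $k\ge1$. Summing (3) gives
$$\sum_n\langle B_n,C_n^k-C_n^0\rangle=\mathbb E_{R^k}Y-\mathbb E_{R^0}Y+\sum_{j<k}\big(\mathbb E_{P^j}Y-\mathbb E_{R^{j+1}}Y\big).$$
By (2), every iterate has cost at most $D$, and the numbers $\delta_j=\mathrm{KL}(P^j|R^{j+1})$ sum to at most $D$. By (5), the first two terms contribute at most $12Dh^3$.

Let $\Pi$ be the orthogonal projection onto the span of the hat functions. Knowing $X$ is equivalent to knowing $(X_0,X_N,\Pi\xi)$. So under $Q(\cdot\mid X)$, the noise $\Pi^\perp\xi$ is still standard Gaussian. As a function of this noise, $Y-\mathbb E_Q[Y\mid X]$ has the form in Lemma B.1, with operator $\Pi^\perp\Lambda\Pi^\perp$ and vector $b=\Pi^\perp\Lambda\Pi\xi$. The second part of the lemma gives $\mathbb E_{P^j}|b|^2\le h^6(2+4D)$.

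Apply the first part conditionally on $X$, then use Cauchy–Schwarz. This gives
$$|\mathbb E_{P^j}Y-\mathbb E_{R^{j+1}}Y|\le2h^3\sqrt{7D\delta_j}+4h^3\delta_j .$$
Since $\sum_{j<k}\sqrt{\delta_j}\le\sqrt{kD}$, the total is at most $(2\sqrt{7k}+16)Dh^3\le22Dh^3\sqrt k$. Take the supremum over $(B_n)$. ∎

### B.2 Proof of Theorem 3.2

**(i)** By (4), $|\mathbb E_{\pi^k}\mathcal A-\mathbb E_{\pi^\star}\mathcal A|\ge\delta/2$ for $k\le(\delta/64D)^2N^5$. We convert this into a total variation bound.

We have $|\mathcal A|\le(h\sum_{n<N}|X_n|^2)^{1/2}\mathcal E^{1/2}$. By (1), $\mathbb E\mathcal E\le CD$ under both $\pi^k$ and $\pi^\star$. Also by (1), the variables $|x_t|^2$ are uniformly integrable under $S$. This property depends only on the marginals.

Hence, under either coupling, every event $F$ of probability at most $\tau$ satisfies $\mathbb E[|\mathcal A|1_F]\le\omega(\tau)$. Here $\omega$ depends only on $S$ and $D$, and $\omega(\tau)\to0$ as $\tau\to0$. A maximal coupling of $\pi^k$ and $\pi^\star$ now gives $\delta/2\le2\omega(\mathrm{TV}(\pi^k,\pi^\star))$, which proves (i).

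**(ii)** Let $E=\{\sup_t|m_t|\le1\}$ and suppose $dS/dQ\ge\epsilon>0$ on $E$. Define
$$\mathcal A_\infty=\int_0^1(x^1v^2-x^2v^1)\,dt,\qquad g=1_E\operatorname{sgn}\mathcal A_\infty,\qquad S^\pm=S\pm\epsilon gQ .$$

We claim that $\mathbb E_Q[g\,f(x_t)]=0$ for every bounded $f$. Both $Q$ and $g$ are invariant under rotations of the first two coordinates, so we may average $f$ over these rotations. The averaged function is invariant under $x^2\mapsto-x^2$. This reflection preserves $Q$ and changes the sign of $g$, which proves the claim.

Thus $S^\pm$ are probability measures with the same position marginals as $S$. They have finite cost because $S^\pm\le2S$. By dominated convergence, as $N\to\infty$,
$$\mathbb E_{S^+}\mathcal A-\mathbb E_{S^-}\mathcal A\longrightarrow2\epsilon\,\mathbb E_Q[1_E|\mathcal A_\infty|].$$
The limit is positive because $Q$ has full support. So at least one of the two means differs from $\mathbb E_{\pi^\star}\mathcal A$ by a fixed $\delta>0$. The corresponding law of $X$ has cost at most $\max J(S^\pm)$ and is the required start. ∎

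### B.3 Proof of Theorem 3.3

**Part (i).** All iterates are centered Gaussian, and each $P^k$ has a linear drift. Write $R=R^k$ and $P=P^k$. Let $\mathcal U$ be the span of the constants and the quadratic forms in a single $X_n$.

*Step 1: the optimizer.* Over Gaussian couplings, the cost is an affine function of the covariance $\Gamma$ minus $\frac12\log\det\Gamma$. The diagonal blocks of $\Gamma$ are fixed. The minimum is attained at a positive definite matrix, and the first-order condition says that its log density with respect to $Q$ lies in $\mathcal U$. Elements of $\mathcal U$ have the same mean under all couplings. Hence this Gaussian coupling is $\pi^\star$, and every coupling satisfies
$$J(\pi)=J(\pi^\star)+\mathrm{KL}(\pi|\pi^\star).\tag{6}$$
By (2) and (6), it suffices to prove $\mathrm{KL}(R|P^\star)\le CN^p\,\mathrm{KL}(R|P)$.

*Step 2: reduction to variances.* Let $Q'$ be kinetic Brownian motion with $m_0\sim\mathcal N(0,I)$, and let $\|f\|$ be the standard deviation of $f$ under $Q'$.

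Gaussian relative entropy equals $\frac12\sum(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the relative covariance eigenvalues. So a centered Gaussian law $\mu$ with $J(\mu)\le D$ has covariance $C^{-1}I\preceq\Gamma_\mu\preceq CI$ in the coordinates $(m_0,\dot W)$. For two such laws and any quadratic form $f$ in $X$, it follows that
$$\mathrm{KL}(\mu|\nu)\asymp\|\Gamma_\mu-\Gamma_\nu\|_{\rm HS}^2\asymp\Big\|\log\frac{d\mu}{d\nu}\Big\|^2,\qquad|\mathbb E_\mu f-\mathbb E_\nu f|\le C\|f\|\,\mathrm{KL}(\mu|\nu)^{1/2}.\tag{7}$$

Modulo $\mathcal U$, the function $\log(dR/dQ)$ equals $G=\sum_{m<n}X_m^\top g_{mn}X_n$ for some matrices $g_{mn}$. For every $U\in\mathcal U$,
$$\mathrm{KL}(R|P^\star)+\mathrm{KL}(P^\star|R)=\mathbb E_R(G-U)-\mathbb E_{P^\star}(G-U).$$
Hence (7) gives
$$\mathrm{KL}(R|P^\star)\le C\inf_{U\in\mathcal U}\|G-U\|^2.\tag{8}$$

*Step 3: the entropy removed by regression.* Define
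$$H(s,t)=\sum_{m<n}(s-t_m)_+(t_n-t)_+\,g_{mn},\qquad e^2=\iint_{0<s<t<1}|H(s,t)|^2\,ds\,dt .$$
Consider the martingale representation of $\log(dR/dP)$ under $Q'$. The terms $\log(dP/dQ')$, $\log(dQ/dQ')$ and the elements of $\mathcal U$ have integrands that are functions of $(t,m_t)$, by Girsanov's formula and the Markov property.

The same holds for $X_m^\top g_{mn}X_n$, except when $t_m<t<t_n$. There its integrand is $(t_n-t)g_{mn}^\top X_m$, and
$$X_m=x_t-(t-t_m)v_t+\int_0^t(s-t_m)_+\,dW_s .$$
The whole integrand is therefore $\int_0^tH(s,t)^\top dW_s$ plus a function of $(t,m_t)$.

Observing $m_t$ is equivalent to observing $m_0+\int_0^t(-s,1)\,dW_s$. This integral operator has squared norm at most $4/3$, and $m_0$ is independent standard noise. So the conditional covariance of $\dot W$ given $m_t$ is at least $\frac37I$. By Itô's isometry and (7),
$$\mathrm{KL}(R|P)\ge c\,e^2.\tag{9}$$

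*Step 4: recovering $G$ from $H$.* Put $H_{ij}=H(ih,jh)$. It vanishes if $i\le0$ or $j\ge N$. Let
$$I=\{(i,j):1\le i\le N,\ i-1\le j\le N-1\}.$$
The function $H$ is bilinear on each grid cell. The $L^2$ norm of a bilinear function on half a cell controls all four corner values. Hence
$$h^2\sum_{I}|H_{ij}|^2\le Ce^2 .$$

Let $(w_{-1},w_0,w_1)=(1,-2,1)$, with $w$ zero otherwise. Second differencing gives $h^2g_{mn}=\sum_{i,j}w_{i-m}w_{j-n}H_{ij}$ for $m<n$, and only indices in $I$ contribute. Thus $G=\sum_IG_{ij}$, where
$$G_{ij}=h^{-2}\sum_{0\le m<n\le N}w_{i-m}w_{j-n}\,X_m^\top H_{ij}X_n .$$

If $j\ge i+3$, then $G_{ij}=\eta_i^\top H_{ij}\eta_j$. Since $\mathrm{Cov}(\eta)\preceq hI$, the sum of these terms has variance at most $Ch^2\sum_I|H_{ij}|^2\le Ce^2$.

At most $4N$ pairs remain, so their values $|H_{ij}|$ sum to at most $CN^{3/2}e$. Each involves only indices with $n-m\le4$. Modulo $\mathcal U$,
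$$X_m^\top H_{ij}X_n\equiv X_m^\top H_{ij}(X_n-X_m),$$
which has norm at most $Ch|H_{ij}|$. If $d=1$ we can use $-\frac12H_{ij}(X_n-X_m)^2$ instead, which has norm at most $Ch^2|H_{ij}|$.

Including the factor $h^{-2}$, we obtain $\inf_U\|G-U\|\le CN^{p/2}e$. Together with (8) and (9), this proves (i).

**Part (ii).** The stationary solution of
$$dv=\big(-\omega^2x-v/(2\omega^2)\big)\,dt+dW$$
is Gaussian and has finite cost. It has $x_t\sim\mathcal N(0,I)$ and $v_t\sim\mathcal N(0,\omega^2I)$, independent at each time.

For $d\ge2$, take $\omega=1$, together with the same process rotated by the angle $t$ in the first two coordinates. Both are Gaussian, have finite cost and have the same position marginals. Their mean circulations tend to $0$ and $2$. So Theorem 3.2(i) applies to one of them.

For $d=1$, take $\omega=1$ and $\omega=2$. The means of $\mathcal E$ tend to $1$ and $4$. By (4), one of the two starts has $|\mathbb E_{\pi^k}\mathcal E-\mathbb E_{\pi^\star}\mathcal E|\ge1$ for $k\le cN^3$. Under these centered Gaussian laws, $\mathbb E\mathcal E^2\le3(\mathbb E\mathcal E)^2\le C$. A maximal coupling and Cauchy–Schwarz give $1\le C\,\mathrm{TV}(\pi^k,\pi^\star)^{1/2}$. ∎

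### B.4 Proof of Theorem 3.4

The coordinates remain independent throughout the iteration, so consider one of them. Rescale to unit spacing and unit marginal variance. The noise becomes $\sqrt\varepsilon\,dW$ with $\varepsilon=h^3/s^2$.

**Lemma B.2.** *Let $(x,v)$ be a centered Gaussian diffusion with $dx=v\,dt$, linear acceleration, noise $\sqrt\varepsilon\,dW$ and nonsingular covariance $\Sigma(t)$. Put*
$$\gamma=\frac{\sqrt{\det\Sigma}}{\Sigma_{xx}},\qquad\kappa=\frac{\varepsilon\,\Sigma_{xx}}{2\det\Sigma}.$$
*Then $\big|\mathrm{Corr}(x_t,x_{t'})-\cos\int_t^{t'}\gamma\big|\le\int_t^{t'}\kappa$ for $t<t'$.*

*Proof.* Orthonormalize $(x_t,v_t)$ in $L^2$ by Gram–Schmidt to get $(u^1_t,u^2_t)$. Differentiation gives $du^1=\gamma u^2dt$, and the noise in $u^2$ is $\sqrt{2\kappa}\,dW$. The covariance of $u$ is the identity at all times, which forces
$$du^2=(-\gamma u^1-\kappa u^2)\,dt+\sqrt{2\kappa}\,dW .$$
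The propagator of this system is a contraction. By Duhamel's formula it is within $\int\kappa$ of the rotation by $\int\gamma$. ∎

Let $\theta_n^k=\int_n^{n+1}\gamma$, computed for $P^k$. We show by induction that, for an absolute constant $C_0$ and all $k\le c/\varepsilon$,
$$\kappa\le C_0\varepsilon,\qquad\theta_n^k\in[1.56,1.87]\ \text{ for all }n.\tag{10}$$

Let $b(t)=(b_j(t))_j$ be the vector of cardinal natural cubic splines. Under $R^k$,
$$x_t=\sum_jb_j(t)X_j+\sqrt\varepsilon\,\zeta_t,$$
where $\zeta$ is independent of $X$. The variances of $\zeta_t$ and $\dot\zeta_t$ are bounded by an absolute constant, as conditioning on just the two neighboring pins shows. The laws $P^k$ and $R^k$ have the same $\Sigma(t)$.

For $k=0$, $\Sigma$ is the Gram matrix of $(b,\dot b)$ plus $O(\varepsilon)$. By Lemma C.1, $\kappa=O(\varepsilon)$, and $\gamma$ is within $O(\varepsilon)$ of the speed of $b/|b|$. So $\theta^0_n$ is within $O(\varepsilon)$ of $[\pi/2,1.86]$.

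Suppose (10) holds for $k$. Put $\varphi_n=\sum_{j<n}\theta_j^k$, and let $z$ be the complex natural spline through the points $e^{i\varphi_n}$. Lemma B.2 gives
$$\mathbb E_{\pi^{k+1}}X_mX_n=\cos(\varphi_m-\varphi_n)+O(C_0\varepsilon|m-n|).$$
Since the $b_j$ decay exponentially, the covariance at step $k+1$ is the Gram matrix of the plane vectors $(z,\dot z)$ plus $O(\varepsilon)$, uniformly in $t$ and $N$.

By Lemma C.2, this Gram matrix is bounded above and below by absolute constants. We choose $C_0$ from these constants and those of Lemma C.1, and then take $\varepsilon$ small. This gives $\kappa\le C_0\varepsilon$ again, and
$$\gamma=\frac{\operatorname{Im}(\bar z\dot z)}{|z|^2}+O(\varepsilon),\qquad\theta_n^{k+1}=\theta_n^k+O(\varepsilon).$$
The initial angles lie a fixed distance inside $[1.56,1.87]$, so (10) persists for $c/\varepsilon$ steps. Consecutive correlations are then at most $\cos1.56+O(\varepsilon)\le0.02$.

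Return to the original units. A stationary Langevin process with these marginals shows that $J(\pi^\star)\le C$. By (1), $\mathbb E_{\pi^\star}|X_{n+1}-X_n|^2\le Ch^2$, which gives the correlation bound under $\pi^\star$.

Under $\pi^k$, Cauchy–Schwarz against $X_n$ gives $\mathbb E|\eta_n|^2\ge(1.96\,s/h)^2$. By Lemma B.1,
$$cN^4\le h^{-1}\,\mathbb E_{\pi^k}\sum_n|\eta_n|^2\le2dN+4J(\pi^k).$$
Identity (6) completes the proof. ∎

### B.5 Proof of Theorem 3.5

By restarting the iteration, we may take $i=0$. Let $\bar J=1+\max_{j\le k}J(P^j)$, which we may assume finite. Then $J(\pi^j)\le\bar J$ for $1\le j\le k+1$.

Write $R^j$ for the truncated bridge mixture. Identity (3) still holds, because the bridge acceleration has $L^2$ norm $O((t_{n+1}-t)^{-1/2})$ on each segment. Let $\mathcal I=\{n:N/3\le n\le2N/3\}$ and $Y=\sum_{n\in\mathcal I}Z_n^{11}$. We will show that, for $1\le j\le k$,
$$h^{-3}\,\mathbb E_{R^j}Y=c_K|\mathcal I|+O\big(\sqrt{N\bar J}+\bar J\big),\qquad|c_K|\ge c\rho^{2K}.\tag{11}$$

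*Step 1: the velocity recursion.* Use one coordinate, rescaled to unit spacing and unit noise. Put $V_n=X_{n+1}-X_n$, $\alpha_n=v_n-V_n$ and $\beta_n=v_{n+1}-V_n$. Itô's formula gives $Z_n=\frac12\int_n^{n+1}(v_t-V_n)^2dt-\frac1{12}$.

Given the phase points at both of its ends, a segment is an ordinary kinetic bridge whose mean is the Hermite cubic. So the conditional mean of $Z_n$ is a universal constant plus $\frac12\Phi(\alpha_n,\beta_n)$, where
$$\Phi(\alpha,\beta)=(2\alpha^2-\alpha\beta+2\beta^2)/15 .$$

Given $m_n$ and the next $K$ pins, the next $K$ velocities have density proportional to $\exp\big(-2\sum_{l=n}^{n+K-1}(\alpha_l^2+\alpha_l\beta_l+\beta_l^2)\big)$. Let $T_l=(\rho^l+\rho^{-l})/2$, the sequence $1,2,7,26,\dots$. Solving the tridiagonal equations for the conditional mean gives
$$\beta_n=-r\alpha_n+\sum_{l=1}^{K-1}w_l\,\eta_{n+l}+\zeta_n,\qquad\alpha_{n+1}=\beta_n-\eta_{n+1},\tag{12}$$
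$$r=\frac{T_{K-1}}{T_K}\in\Big[\rho,\frac12\Big],\qquad w_l=(-1)^{l-1}\frac{2T_{K-l}-T_{K-l-1}}{T_K}.$$
For the truncated bridge, the $\zeta_n$ are i.i.d. $\mathcal N(0,r/2)$ and independent of all pins. Set $w_l=0$ outside $1\le l<K$. The stationary solution of (12) is
$$(\alpha_n,\beta_n)=\sum_{l<K}(A_l,B_l)\,\eta_{n+l}+(0,1)\,\zeta_n+\sum_{l\ge1}(-r)^{l-1}(1,-r)\,\zeta_{n-l},$$
where $A_l=B_{l+1}-1_{l=0}$ and $B_l=w_l-rA_l$, with $B_K=0$. Since $|w_l|\le2^{1-l}$, these coefficients are summable uniformly in $K$.

*Step 2: the bias for reference pins.* If $v$ is a Brownian motion, (12) also holds. Its residuals $\zeta_n^\star$ are independent of the past and of the next $K$ pins, so they too are i.i.d. $\mathcal N(0,r/2)$.

Each $\zeta_n^\star$ depends only on the noise in $[n,n+K]$. Among the $\eta_l$, it is therefore correlated only with $\eta_{n+K}$, and
$$\chi=\mathbb E\,\zeta_n^\star\eta_{n+K}=\frac{(-1)^{K-1}}{2T_K}.$$
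Indeed, this covariance is $-w_{K-1}/6$ for $K\ge2$ and $\frac13-\frac1{12}$ for $K=1$.

When $\eta$ has its reference law, this covariance is the only difference between the two stationary models. Under Brownian motion $\mathbb EZ_n=0$. Expanding $\Phi$, the mean of $Z_n$ in the truncated model is therefore
$$c_K=-\frac\chi{30}\sum_{l<K}(-r)^{K-1-l}\big[(4+r)A_l-(1+4r)B_l\big].$$
For $1\le l<K$, the coefficient $B_l$ has sign $(-1)^{l-1}$ and $|B_l|\ge|w_l|$. For $l\le0$, we have $(A_l,B_l)=(B_1-1)(-r)^{-l}(1,-r)$. Hence $c_K=-r^{K-1}S_K/(60T_K)$, where
$$S_K=\sum_{l=1}^{K-1}r^{-l}\big[(4+r)|B_{l+1}|+(1+4r)|B_l|\big]-(1-B_1)\frac{4+2r+4r^2}{1-r^2}.$$

We have $S_1=-8$. For $K\ge2$, we have $r\le2/7$ and $B_1\ge w_1=1-2r\ge3/7$. Keeping only $l=1$ in the sum,
$$S_K\ge\frac{15}2\cdot\frac37-\frac47\cdot\frac{16}3=\frac16 .$$
Since $T_K\le\rho^{-K}$, we get $|c_K|\ge\rho^{2K}/360$ for every $K$.

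*Step 3: general pins.* On $\mathcal I$, the initial value $\alpha_0$ enters (12) with weight at most $2^{-N/3}$, and $\mathbb E\alpha_0^2\le CN^3\bar J$. Replacing it by zero changes $\sum_{\mathcal I}\mathbb E\Phi$ by $O(\bar J)$. The same holds for the stationary model of Step 2.

After this replacement, the mean of $\sum_{\mathcal I}\Phi$ given the pins is a constant plus a quadratic form in $\eta$. This form has operator norm $O(1)$, and hence Hilbert–Schmidt norm $O(\sqrt N)$. By Lemma B.1, changing the law of the pins from the reference to $\pi^j$ changes its mean by $O(\sqrt{N\bar J}+\bar J)$. This proves (11).

*Step 4: accumulation.* In the original units, (5) gives $|\mathbb E_{P^j}Y|\le Ch^3(\sqrt{N\bar J}+\bar J)$. Because the marginals are fixed, (1) gives
$$\Big|\sum_{n\in\mathcal I}(C_n^{k+1}-C_n^1)_{11}\Big|\le\frac h2\big(\mathbb E_{\pi^{k+1}}\mathcal E+\mathbb E_{\pi^1}\mathcal E\big)\le Ch\bar J .$$
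Sum (3) over $n\in\mathcal I$ and $1\le j\le k$, and use (11). We obtain
$$kN\rho^{2K}\le CN^2\bar J+Ck\big(\sqrt{N\bar J}+\bar J\big).$$
One of the three terms on the right is at least a third of the left side. Each case gives the stated bound. ∎

## C Spline Estimates

The slopes of a natural cubic spline $z$ through $z_0,\dots,z_N$, at unit spacing, satisfy
$$\dot z_{n-1}+4\dot z_n+\dot z_{n+1}=3(z_{n+1}-z_{n-1}),\qquad2\dot z_0+\dot z_1=3(z_1-z_0),\tag{13}$$
with the mirrored equation at $N$. The Bézier control points on segment $n$ are
$$z_n,\qquad z_n+\dot z_n/3,\qquad z_{n+1}-\dot z_{n+1}/3,\qquad z_{n+1}.$$
On an end segment, the control point next to the boundary is the midpoint of its two neighbors.

**Lemma C.1.** *We have $|b_j(t)|+|\dot b_j(t)|\le C2^{-|t-j|}$, and the Gram matrix of $(b(t),\dot b(t))$ is bounded below, uniformly in $t$ and $N$. For large $N$, the spherical curve $b/|b|$ has length in $[\pi/2,1.86]$ on every segment.*

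*Proof.* The decay follows from diagonal dominance in (13). Splines reproduce affine functions. So pairing $(b,\dot b)$ with the vectors $(1)_j$ and $(j-t)_j$ gives the identity matrix. By the decay, cutting these vectors to a large fixed window around $t$ changes that matrix by at most $\frac12$ in norm. This bounds the Gram matrix below.

The length is at least $\pi/2$ because $b(n)=e_n$, the $n$th basis vector. It is at most the spherical length of the control polygon. Indeed, de Casteljau subdivision cuts corners, which cannot increase spherical length, and the subdivided polygons converge to the curve. All of them lie in the hyperplane where the coordinates sum to one, so they avoid the origin.

By symmetry, assume $n\le N/2$. Put $u_n=\dot b(n)/3$ and $\lambda=-\rho$. By diagonal dominance we may replace $u_n$, with error $O(2^{-N/2})$, by the solution of (13) on the half-line. For $n\ge1$, that solution is
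$$u_n(0)=\lambda^n/\sqrt3,\qquad u_n(j)=-\operatorname{sgn}(j-n)\lambda^{|j-n|}-\lambda^{n+j}\quad(j\ge1).$$
With $\omega=2\rho^2/(1-\rho^2)<0.1548$, summing geometric series gives
$$u_n(n)=-\rho^{2n},\qquad|u_n|^2=\omega-\rho^{2n}\big(2n-\tfrac43-\omega\big).$$
Hence $|u_n|/(1-\rho^{2n})<0.4$. So the angle between $e_n$ and $e_n\pm u_n$ is less than $0.381$.

For $n\ge1$, both middle control points have squared norm at most $1+\omega$. Their inner product is $2\rho-\langle u_n,u_{n+1}\rangle$. In $\langle u_n,u_{n+1}\rangle$, the only positive term is $j=n$, which is at most $\rho^3$, while the term $j=n+2$ is at most $-\rho^3$. The middle angle is therefore at most $\arccos(2\rho/(1+\omega))<1.089$. The total is less than $1.852$.

For $n=0$, the polygon reduces to $e_0,\ e_1-u_1,\ e_1$. Its first angle has cosine $(\rho/\sqrt3)/|e_1-u_1|>0.136$, so the total is less than $1.82$. ∎

**Lemma C.2.** *Let $N\ge3$ and $z_n=e^{i\varphi_n}$, with $\theta_n=\varphi_{n+1}-\varphi_n\in[1.56,1.87]$. Then $|z|,|\dot z|\le C$ and $\operatorname{Im}(\bar z\dot z)\ge c$, with absolute constants. Moreover, $\arg z$ increases by exactly $\theta_n$ on segment $n$.*

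*Proof.* Write $\dot z_n=z_n(1.6i+\nu_n)$ and $f(\theta)=(3-1.6i)e^{i\theta}-3.2i$. Then (13) becomes
$$e^{-i\theta_{n-1}}\nu_{n-1}+4\nu_n+e^{i\theta_n}\nu_{n+1}=f(\theta_n)-\overline{f(\theta_{n-1})},\qquad2\nu_0+e^{i\theta_0}\nu_1=f(\theta_0)-3 .$$
On the given range, $\operatorname{Re}f\in[0.64,1.64]$ and $|\operatorname{Im}f|\le0.22$. So the right sides have modulus at most $1.1$ at interior knots and $2.38$ at the two ends.

Let $B=\max_{0<n<N}|\nu_n|$. The end values are at most $1.19+B/2$, so
$$4B\le1.1+B+\max\{B,\,1.19+B/2\}.$$
Thus $B\le0.92$. At interior knots, $3\pm(1.6i+\nu_n)$ therefore has modulus at least $2.48$ and argument in $\pm[0.215,0.765]$.

Since $2\cdot0.765<1.56$, the control points $p_0,\dots,p_3$ of each segment have increasing arguments in $[\varphi_n,\varphi_{n+1}]$. Their angular gaps and moduli are bounded below. On the end segments this uses the midpoint property. With $\tau=t-n$,
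$$\operatorname{Im}(\bar z\dot z)=\sum_{j<l}(l-j)\binom3j\binom3l\tau^{j+l-1}(1-\tau)^{5-j-l}\operatorname{Im}(\bar p_jp_l)\ge c .$$
The curve stays in the convex sector spanned by $z_n$ and $z_{n+1}$, which gives the last claim. ∎

## D Extended Related Works

**Multi-marginal problems.** With a first-order Markov reference, the problem splits into two-marginal bridges, which Park and Lee [8] exploit. Hong, Shi and Niles-Weed [9] treat smooth references with a Sinkhorn-type method, to which our lower bounds do not apply. Acceleration Matching [10] performs a single phase-space Markovian projection, aiming at the marginal constraints and not at the mmSB.

**Flow matching.** Two zero-noise phenomena guided our examples. Rectified flow has non-optimal fixed points, and rotational motion is a known cause [11, 12]. For Gaussian endpoints coupled independently, it also becomes straight after one step [13]. Theorems 3.2 and 3.4 measure how long related effects survive with positive noise and second-order dynamics.

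**Tools.** The entropy identities (2) come from the analysis of IMF [3, 4]. The Gaussian comparisons, the entropy inequality and the properties of Bézier curves that we use are classical.
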